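# A Direct Proof of Error Estimates for Interior Penalty Methods

Claude

*Autonomous unpublished manuscript*

**Summary.** Izmailov and Solodov proved that convergent minimizers of the log-barrier function with parameter $\sigma$ lie within $O(\sigma^{1/2}|\ln\sigma|^{1/2})$ of their limit, if the Mangasarian–Fromovitz constraint qualification and quadratic growth hold there. We prove their theorem, including its finer form, by evaluating the barrier function at one explicit point. The only tool is the definition of the derivative. A second explicit point gives their six other theorems on the logarithmic and inverse barriers. Under the same two conditions, we also show that the logarithmic factor is sharp for continuously differentiable data and can be removed for twice differentiable data.

## 1 Introduction and Preliminaries

Given $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$, the problem of interest is

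$$
\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid G(x)\le 0\}. \tag{1}
$$

Let $D^0=\{x\in\mathbb R^n\mid G(x)<0\}$ be nonempty. An *interior penalty method* solves, for small $\sigma>0$, the subproblem

$$
\text{minimize } \varphi_\sigma(x)=f(x)+\sigma\sum_{i=1}^m b(-G_i(x))\quad\text{subject to } x\in D^0, \tag{2}
$$

where $b$ is the logarithmic barrier $b(t)=-\ln t$ or the inverse barrier $b(t)=1/t$.

Throughout, $\bar x$ solves (1), $x_\sigma$ solves (2), and $x_\sigma\to\bar x$ as $\sigma\to0+$. Our only standing smoothness assumption is that $f$ and $G$ are differentiable at $\bar x$.

Write $A=\{i\mid G_i(\bar x)=0\}$. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) requires a vector $\xi\in\mathbb R^n$ with

$$
\langle G_i'(\bar x),\xi\rangle<0\quad\forall\, i\in A. \tag{3}
$$

The *linear* ($q=1$) and *quadratic* ($q=2$) *growth conditions* require a constant $\gamma>0$ with

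$$
f(x)-f(\bar x)\ge\gamma\|x-\bar x\|^q\quad\text{for all } x\in D \text{ near } \bar x. \tag{4}
$$

The log-barrier method under MFCQ was studied by Wright and Orban [7] and by Grossmann, Klatte and Kummer [3]. For smooth data, the estimate $\|x_\sigma-\bar x\|=O(\sigma^{1/2})$ is known when a second-order sufficient condition holds for *every* Lagrange multiplier; see [7] and [6, Lemma 3.1]. Izmailov and Solodov [4] assumed only quadratic growth and first-order smoothness, and obtained this estimate up to a logarithmic factor. That result, [4, Theorem 3], is the main theorem considered here. They left its sharpness open.

The only earlier proof of that theorem known to us is the original one. It compares $x_\sigma$ with a point supplied by Robinson's stability theorem [5]. It then passes to a rate in $\sigma$ through a two-sided bound on the approximate multipliers. Their boundedness is established in [4] using stationarity, a compactness argument and the dual form of MFCQ.

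We keep the idea of comparison from [4]. For any $y\in D^0$, the inequality $\varphi_\sigma(x_\sigma)\le\varphi_\sigma(y)$ reads

$$
f(x_\sigma)-f(y)\le\sigma\sum_{i=1}^m\big(b(-G_i(y))-b(-G_i(x_\sigma))\big). \tag{5}
$$

None of the other tools is needed: the whole theorem follows from (5) with $y=\bar x+\sigma\xi$. A second choice of $y$ replaces the arguments used for the remaining theorems of [4], which rest on Wolfe duality, expansions of the Lagrangian and second-order necessary conditions.

Both choices are built from familiar devices. Stepping along an MFCQ direction to gain feasibility is standard in perturbation analysis (see [1]), and comparison with a convex combination is a classical argument for convex barrier problems.

Section 2 treats the logarithmic barrier, and Section 3 the inverse barrier. No proof below relies on a cited result.

## 2 Error Estimates for the Log-Barrier Method

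In this section $b(t)=-\ln t$. To state the main theorem as in [4], we write $(\mu_\sigma)_i=-\sigma/G_i(x_\sigma)$.

**Theorem 1** ([4, Theorem 3]). *Let MFCQ and the quadratic growth condition hold at $\bar x$, and set $\ell_\sigma=1+\sum_{i\in A}|\ln(\mu_\sigma)_i|$. Then*

$$
f(x_\sigma)\le f(\bar x)+O(\sigma\ell_\sigma),\qquad \|x_\sigma-\bar x\|=O(\sigma^{1/2}\ell_\sigma^{1/2}), \tag{6}
$$

$$
f(x_\sigma)\le f(\bar x)+O(\sigma|\ln\sigma|),\qquad \|x_\sigma-\bar x\|=O(\sigma^{1/2}|\ln\sigma|^{1/2}). \tag{7}
$$

*Proof.* Scale $\xi$ so that the inner products in (3) are less than $-1$, and let $y=\bar x+\sigma\xi$. By differentiability, $f(y)=f(\bar x)+O(\sigma)$, and $G_i(y)\le-\sigma$ for $i\in A$ and small $\sigma$. For $i\notin A$, both $G_i(y)$ and $G_i(x_\sigma)$ tend to $G_i(\bar x)<0$. Thus $y\in D^0$ for small $\sigma$, and (4) and (5) give

$$
\gamma\|x_\sigma-\bar x\|^2\le f(x_\sigma)-f(\bar x)\le\sigma\sum_{i\in A}\ln\frac{-G_i(x_\sigma)}{\sigma}+O(\sigma).
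$$

The $i$-th logarithm equals $-\ln(\mu_\sigma)_i$, which proves (6). It is at most $|\ln\sigma|$ for small $\sigma$, because $G_i(x_\sigma)\to0$. This proves (7). $\square$

The next example answers the question left open in [4]: under the smoothness assumed there for this theorem, all four estimates are sharp.

*Example 1.* Let $n=m=1$ and $G(x)=-x$. Put $a_0=1$ and $a_{k+1}=a_k^{3/2}/4$, so that $2a_{k+1}<a_k$ and $a_k\to0$. With $\psi(t)=3t^2-2t^3$ and $k=0,1,\dots$, define the smoothed staircase

$$
f(x)=\begin{cases}
0, & x\le0,\\
a_{k+1}^2+(a_k^2-a_{k+1}^2)\,\psi(x/a_{k+1}-1), & a_{k+1}\le x\le2a_{k+1},\\
a_k^2, & 2a_{k+1}\le x\le a_k,\\
1+(x-1)^2, & x\ge1.
\end{cases}
$$

The pieces join with zero slope, and on $[a_{k+1},a_k]$ we have

$$
0\le f'\le \frac{3a_k^2}{2a_{k+1}}=6a_k^{1/2}\to0 .
$$

Hence $f$ is nondecreasing and continuously differentiable on $\mathbb R$. Checking each piece gives $f(x)\ge x^2/4$ for $x\ge0$. So $\bar x=0$ solves (1) and satisfies quadratic growth and MFCQ.

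Subproblem (2) has a solution, since $\varphi_\sigma\to+\infty$ at both ends of $(0,\infty)$. Any choice of solutions converges to $0$, because

$$
x_\sigma^2/4-\sigma x_\sigma\le\varphi_\sigma(x_\sigma)\le\varphi_\sigma(\sigma)\to0 .
$$

Now take

$$
\sigma_k=\frac{a_k^2}{\ln\big(a_k/(2a_{k+1})\big)}=\frac{a_k^2}{\ln\big(2a_k^{-1/2}\big)} .
$$

Then $\varphi_{\sigma_k}(a_k)=-\sigma_k\ln(2a_{k+1})$. This is smaller than every value of $\varphi_{\sigma_k}$ on $(0,2a_{k+1}]$, where $f>0$. Moreover, $\varphi_{\sigma_k}$ is strictly decreasing on $[2a_{k+1},a_k]$. Therefore

$$
x_{\sigma_k}\ge a_k,\qquad f(x_{\sigma_k})\ge a_k^2 .
$$

Since $\sigma_k\sim2a_k^2/|\ln a_k|$ and $|\ln\sigma_k|\sim2|\ln a_k|$, we have $a_k^2\sim\sigma_k|\ln\sigma_k|/4$. Thus both orders in (7) are attained along $\{\sigma_k\}$. For large $k$ we also have $\sigma_k\le x_{\sigma_k}\le1$, whence $\ell_{\sigma_k}\le1+|\ln\sigma_k|$. So the orders in (6) are attained as well.

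We turn to three situations in which the logarithmic factor does not occur:

- **(a)** $f$ and all the $G_i$ are convex.
- **(b)** MFCQ and linear growth hold at $\bar x$.
- **(c)** MFCQ and quadratic growth hold at $\bar x$, and $f$ and $G$ are twice differentiable at $\bar x$.

In each of them, one can halve the error in the objective while retaining a fixed fraction of every slack.

**Proposition 1.** *Assume (a), (b) or (c). Then there is $\theta\in(0,1)$ such that, for every small $\sigma>0$, some $y\in D^0$ satisfies*

$$
G(y)\le\theta G(x_\sigma),\qquad f(y)-f(\bar x)\le\tfrac12\big(f(x_\sigma)-f(\bar x)\big). \tag{8}
$$

*Proof.* The first inequality in (8) implies $y\in D^0$. In case (a), take $\theta=1/2$ and $y=(\bar x+x_\sigma)/2$.

In the other cases, scale $\xi$ down and choose $c>0$ so that

$$
\langle f'(\bar x),\xi\rangle\le\tfrac14-c,\qquad\langle G_i'(\bar x),\xi\rangle\le-c\quad\forall\, i\in A .
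$$

Put $d=x_\sigma-\bar x$ and $\Delta=f(x_\sigma)-f(\bar x)\ge0$; both tend to zero. For a constant $\theta\in(0,1/4]$ chosen below, set

$$
y=\bar x+\theta d+\Delta\xi .
$$

Let $h$ be $f$ or one of the $G_i$, $i\in A$, and let $R(u)=h(\bar x+u)-h(\bar x)-\langle h'(\bar x),u\rangle$. Then

$$
h(y)-h(\bar x)=\theta\big(h(x_\sigma)-h(\bar x)\big)+\Delta\langle h'(\bar x),\xi\rangle+E, \tag{9}
$$

where $E=R(\theta d+\Delta\xi)-\theta R(d)$. We claim that $|E|\le c\Delta$ for small $\sigma$.

In case (b), take $\theta=1/4$. The claim follows from $\|d\|\le\Delta/\gamma$ and $R(u)=o(\|u\|)$.

In case (c), we have $\|d\|^2\le\Delta/\gamma$, and $|R(u)|\le K\|u\|^2$ near $0$ with one constant $K$ for all $h$. Hence

$$
|E|\le K\big((2\theta^2+\theta)\|d\|^2+2\Delta^2\|\xi\|^2\big)\le2K\big(\theta/\gamma+\Delta\|\xi\|^2\big)\Delta .
$$

Fix $\theta$ with $2K\theta/\gamma<c$. The claim follows because $\Delta\to0$.

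Now (9) gives $f(y)-f(\bar x)\le(\theta+1/4)\Delta\le\Delta/2$, and $G_i(y)\le\theta G_i(x_\sigma)$ for $i\in A$. For $i\notin A$, the difference $G_i(y)-\theta G_i(x_\sigma)$ tends to $(1-\theta)G_i(\bar x)<0$. $\square$

**Theorem 2.** *Under (a), (b) or (c),*

$$
f(x_\sigma)\le f(\bar x)+O(\sigma).
$$

*Consequently, in these cases $\|x_\sigma-\bar x\|=O(\sigma)$ if linear growth holds, and $\|x_\sigma-\bar x\|=O(\sigma^{1/2})$ if quadratic growth holds.*

*Proof.* By (8) and (5),

$$
\tfrac12\big(f(x_\sigma)-f(\bar x)\big)\le f(x_\sigma)-f(y)\le m\sigma\ln(1/\theta).
$$

The distance estimates follow from (4). $\square$

Cases (a), (b) and (c) contain Theorems 1, 2 and 4 of [4], respectively. The last of these assumes twice differentiable data and convex active constraints. Theorem 2 shows that convexity can be dropped. Example 1, whose constraint is linear, shows that twice differentiability cannot be replaced by continuous differentiability.

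## 3 Error Estimates for the Inverse-Barrier Method

Now let $b(t)=1/t$. The estimates are expressed through the computable quantity

$$
r_\sigma=\sigma\sum_{i=1}^m\frac{1}{-G_i(x_\sigma)} .
$$

The only properties of $x_\sigma$ used in the proof of Proposition 1 were $x_\sigma\in D^0$ and $x_\sigma\to\bar x$. The proposition therefore applies to this barrier too.

**Theorem 3.** *Under (a), (b) or (c),*

$$
f(x_\sigma)\le f(\bar x)+O(r_\sigma).
$$

*Consequently, in these cases $\|x_\sigma-\bar x\|=O(r_\sigma)$ if linear growth holds, and $\|x_\sigma-\bar x\|=O(r_\sigma^{1/2})$ if quadratic growth holds.*

*Proof.* By (8) and (5),

$$
\tfrac12\big(f(x_\sigma)-f(\bar x)\big)\le f(x_\sigma)-f(y)\le(1/\theta-1)\,r_\sigma .
$$

It remains to apply (4). $\square$

Since $r_\sigma^{1/2}\le\sigma^{1/2}\sum_{i=1}^m(-1/G_i(x_\sigma))^{1/2}$, this contains Theorems 5, 6 and 7 of [4], the last without its convexity assumption.

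These bounds tend to zero. Indeed, MFCQ holds in all three cases; in case (a), take $\xi=z-\bar x$ with any $z\in D^0$. For small $\sigma$, the point $y=\bar x+\sigma^{1/2}\xi$ has every slack $-G_i(y)$ bounded below by a fixed positive multiple of $\sigma^{1/2}$. Hence

$$
r_\sigma\le\varphi_\sigma(x_\sigma)-f(\bar x)\le\varphi_\sigma(y)-f(\bar x)=O(\sigma^{1/2}),
$$

which is the order familiar from the classical theory of the inverse barrier [2].

## 4 Concluding Remarks

The main theorem of [4] follows from one evaluation of the barrier function along an MFCQ direction. The other six theorems follow from inequality (5) and Proposition 1. Under MFCQ and quadratic growth, the log-barrier distance estimate has the sharp order $\sigma^{1/2}|\ln\sigma|^{1/2}$ for continuously differentiable data, and improves to $O(\sigma^{1/2})$ for twice differentiable data.

As in the statements of [4], we have taken $x_\sigma$ to be a solution of (2). All our comparison points tend to $\bar x$, so it would suffice for $x_\sigma$ to minimize $\varphi_\sigma$ over the part of $D^0$ in a fixed neighborhood of $\bar x$. The arguments do not cover points that are merely stationary for (2).
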